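# Dung's Frameworks over a Fixed Schema: A Dichotomy for Subset-Repairs under Functional and Unary Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argumentation frameworks (AFs) can be translated into inconsistent databases with functional dependencies (FDs) and unary inclusion dependencies (IDs). The known translation creates new attributes and dependencies for each framework, whereas the constraints of a database are normally fixed. We determine which fixed constraints have the expressive power of AFs. A polynomial-time test divides all finite sets of FDs (with non-empty left sides) and unary IDs into *tame* and *wild* sets. For a tame set, subset-repairs can be checked and computed in polynomial time. Under any wild set, every AF translates in polynomial time into a database whose repairs, after hiding auxiliary tuples, are exactly the preferred extensions. Repair checking is then coNP-complete and cautious reasoning is $\Pi_2^p$-complete. No tame set admits such a translation of polynomial size unless coNP ⊆ NP/poly. Finally, the restriction to unary IDs is necessary. If P ≠ NP, then with IDs of width two, repair checking can have intermediate complexity and its tractability is undecidable.

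**Keywords:** abstract argumentation, subset-repairs, functional and inclusion dependencies, expressive power, dichotomy

## 1 Introduction

An argumentation framework [6] is a directed graph of arguments and attacks. Its preferred extensions are the maximal sets of arguments that avoid internal conflicts and counter every outside attack. Database repairs [2, 3] have a similar shape. Under FDs and IDs, a subset-repair is a maximal set of tuples that avoids FD violations and supplies every value that its own tuples refer to.

The analogy has been made precise in both directions. Mahmood, Virtema, Barlag and Ngonga Ngomo [16, 17] translate databases with FDs and IDs into AFs. Mahmood, Hecher and Ngonga Ngomo [15] give a converse translation, with the aim of locating AFs in the hierarchy of integrity constraints. They need only unary IDs, but they use a schema with up to $3(|A|+1)$ attributes for an AF with argument set $A$.

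This compares AFs with the whole *language* of FDs and IDs. It does not tell us whether a *given* set of constraints can express argumentation. Consider a table of employees in which every boss is an employee. If we require that no two employees have the same boss, repairs are easy to find. If we instead require that no two have the same mail address, the table turns out to express every AF. We explain this difference by classifying all sets of FDs and unary IDs, over any number of relations of any arity.

**Contributions.** Table 1 summarizes the results. Throughout, repairs are maximal consistent subsets, FDs have non-empty left sides, and complexity means data complexity.

- We define tame and wild sets of FDs and unary IDs by a condition that is decidable in polynomial time. Repair checking is in P for every tame set and coNP-complete for every wild set.
- Every wild set simulates the preferred semantics of all AFs, using auxiliary tuples. Three attributes, one FD and one ID suffice. The same holds for the complete and grounded semantics, which the translation of [15] does not cover. Tame sets cannot represent preferred extensions in polynomial size unless coNP ⊆ NP/poly.
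- If P ≠ NP, there is neither a dichotomy nor a decidable tractability criterion once IDs of width two are allowed.

| FDs together with | Repair checking | Tuple in every repair | Preferred semantics | Refs. |
|---|---|---|---|---|
| unary IDs, tame | in P | in coNP | no polynomial-size representation¹ | Thm. 7, 8 |
| unary IDs, wild | coNP-complete | $\Pi_2^p$-complete | simulated in polynomial time | Thm. 15, Cor. 16 |
| IDs of width two | can be coNP-intermediate² | – | – | Thm. 21 |

*Table 1: Overview of the results. ¹Unless coNP ⊆ NP/poly. ²If P ≠ NP.*

**Related Works.** The closest complexity results are due to Chomicki and Marcinkowski [3]. They show that repair checking is tractable for FDs with acyclic IDs, and for foreign keys with one key per relation. They also exhibit particular sets of FDs and IDs for which repair checking is coNP-complete or query answering is $\Pi_2^p$-complete. Afrati and Kolaitis [1] study repair checking for broader constraint classes, and further hard sets appear in [17]. These works give sufficient conditions and hard examples, but do not classify individual constraint sets.

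Classifications are known for neighbouring problems. They cover unary IDs over one relation without FDs [11], minimum-cost repairs under FDs alone [14], and first-order rewritability under primary keys and unary foreign keys when insertions are allowed [12]. Fontaine [8] relates dichotomies for consistent query answering to the one for constraint satisfaction. To our knowledge, neither a dichotomy for repair checking under FDs and unary IDs nor its failure for wider IDs was known. Techniques taken from other work are credited where they are used.

## 2 Preliminaries

**Abstract Argumentation.** An AF is a pair $\mathcal F=(A,R)$ with $A$ finite and non-empty and $R\subseteq A\times A$. A set $S\subseteq A$ is *conflict-free* if $R\cap(S\times S)=\emptyset$. It *defends* $a$ if every attacker of $a$ is attacked by a member of $S$. A conflict-free set is *admissible* if it defends its members, and *complete* if it also contains every argument it defends. The *naive* and *preferred* extensions are the maximal conflict-free and the maximal admissible sets. The *grounded* extension is the least complete set. We write $\sigma(\mathcal F)$ for the extensions under $\sigma\in\{\mathrm{conf},\mathrm{naive},\mathrm{adm},\mathrm{comp},\mathrm{grd},\mathrm{pref}\}$. Deciding whether an argument lies in every preferred extension is $\Pi_2^p$-complete [7].

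**Databases and Repairs.** A *schema* is a finite set of relation names with pairwise disjoint, finite, non-empty attribute sets. A *database* $T$ is a finite set of tuples over these relations. We write $t[x]$ for the value of a tuple at attribute $x$, and $T[x]$ for the set of values in column $x$.

An FD $X\to Y$ over a relation $Q$ requires $Q$-tuples that agree on $X$ to agree on $Y$. We assume $X\ne\emptyset$ and discard trivial FDs, so $Y\not\subseteq X$. An ID $X\subseteq Y$ consists of two repetition-free attribute sequences, each from one relation, of a common length called the *width*. It requires, for each tuple $t$ of the first relation, a tuple $t'$ of the second with $t[X]=t'[Y]$. We say that $t'$ *supports* $t$. *Unary* IDs have width one. Satisfaction of FDs is preserved under subsets, and satisfaction of IDs under unions.

Let $\Sigma$ be a finite set of FDs and IDs. A database is *consistent* if it satisfies $\Sigma$. A *repair* of $T$ is a maximal consistent subset of $T$ (a "maximal repair" in [15]). For fixed $\Sigma$ we study two problems.

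- $\mathrm{RC}(\Sigma)$: given $T$ and $P$, is $P$ a repair of $T$?
- $\forall\text{-REP}(\Sigma)$: given $T$ and a tuple $t$, does $t$ lie in every repair of $T$?

They belong to coNP and $\Pi_2^p$, respectively. Hardness refers to polynomial-time many-one reductions.

**Definition 1 (Simulation).** A database $T$ with distinct tuples $t_a\in T$, $a\in A$, *represents* $\sigma(\mathcal F)$ under $\Sigma$ if
$$\sigma(\mathcal F)=\big\{\{a\mid t_a\in P\}\ \big|\ P\text{ is a repair of }T\big\}.$$
The set $\Sigma$ *simulates* $\sigma$ if such a database and tuples can be computed from $\mathcal F$ in polynomial time.

In contrast to [15], the database may contain auxiliary tuples, and several repairs may yield the same extension.

## 3 A Fixed-Schema View of Abstract Argumentation

In this section, $\Sigma$ is a finite set of FDs and unary IDs. We first state the criterion. Then we treat tame sets, extract a gadget from an arbitrary wild set, and use it to encode AFs.

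Intuitively, a tuple needs supporters, these need supporters in turn, and the chain may return to the relation where it began. What matters is the attribute through which it returns.

**Definition 2 (Routes).** A *step* is a pair $(x,y)$ of distinct attributes such that $\Sigma$ contains a chain of IDs $x\subseteq\dots\subseteq y$. A *route* is a non-empty word of steps
$$w=(x_1,y_1)\cdots(x_k,y_k)$$
in which $y_i$ and $x_{i+1}$ are distinct attributes of the same relation, for all $i<k$. It *departs* at $x_1$ and *arrives* at $y_k$. It is a *round trip* at $Q$ if $x_1$ and $y_k$ both belong to $Q$. A round trip is *closed* if $x_1\ne y_k$, that is, if $ww$ is a route.

If $(x,y)$ and $(y,z)$ are steps and $x\neq z$, then $(x,z)$ is a step.

**Definition 3 (Tame and wild).** For an FD $X\to Y$ over $Q$, let $L(X)$ be the set of round trips at $Q$ that arrive outside $X$. The FD is *tame* if

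- $L(X)=\emptyset$, or
- $L(X)=\{w,w^2,w^3,\dots\}$ for a single round trip $w$ that departs in $X$.

Otherwise it is *wild*. The set $\Sigma$ is tame if all its FDs are tame, and wild otherwise.

**Example 4.** Take Emp(id, boss, mail) with boss ⊆ id. The round trips are the powers of the step (boss, id). Hence id → mail and boss → id are tame, while mail → id is wild. After adding an attribute mentor with mentor ⊆ id, the FD boss → id becomes wild as well.

The tractable classes of [3], restricted to unary IDs, are tame. Acyclic IDs have no round trips. With foreign keys and one key per relation, every round trip arrives at the key.

**Lemma 5.** *(a) If $w$ is a shortest member of $L(X)$, only its last step ends in an attribute of $Q$. (b) Whether $\Sigma$ is tame can be decided in time polynomial in the size of $\Sigma$ and its schema.*

*Proof.* (a) If an earlier step ended in $Q$, the steps after it would form a shorter member of $L(X)$.

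(b) The language $L(X)$ is accepted by a deterministic automaton that remembers the attribute at which the last step ended. If the language is non-empty, compute a shortest word $w$, check that it departs in $X$, and test equivalence with the automaton for $\{w,w^2,\dots\}$. ∎

### 3.1 Tractable Repairs via Tame Dependencies

Under tame dependencies, a minimal way of enlarging a database while respecting the IDs never contains an FD violation of its own.

**Lemma 6.** *Let $\Sigma$ be tame and let $P$ satisfy its IDs. Let $M$ be an inclusion-minimal non-empty set of tuples, disjoint from $P$, such that $P\cup M$ satisfies the IDs. Then $M$ satisfies the FDs.*

*Proof.* A *run* along a route $(x_1,y_1)\cdots(x_k,y_k)$ is a sequence $t_0,\dots,t_k$ in $M$ with $t_{i-1}[x_i]=t_i[y_i]$ for all $i\geq1$. A *selector* $f$ chooses, for each attribute $y$ and each $v\in M[y]$, a tuple $f(y,v)\in M$ with value $v$ at $y$. An *$f$-run* is a run with $t_i=f(y_i,t_i[y_i])$ for all $i\ge1$. It is determined by $t_0$ and the route.

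**Claim.** *For every selector $f$ and every $t\in M$, each other tuple of $M$ is the end of an $f$-run from $t$.*

*Proof of Claim.* Let $N$ consist of $t$ and the ends of all $f$-runs from $t$. By minimality of $M$, it suffices to show that $P\cup N$ satisfies the IDs. Consider $r\in N$ and an ID $x\subseteq y$ with $x\neq y$, where $x$ is an attribute of $r$ and $r[x]\notin P[y]$. Then $r[x]\in M[y]$.

If $r=t$, the $f$-run along $(x,y)$ ends in a supporter of $r$. Otherwise $r=t_k$ for an $f$-run from $t$ with last step $(x_k,y_k)$, and there are three cases.

- If $x\ne y_k$, append the step $(x,y)$. The longer $f$-run ends in a supporter.
- If $x=y_k$ and $y\ne x_k$, replace the last step by $(x_k,y)$. The resulting $f$-run ends in a supporter.
- If $x=y_k$ and $y=x_k$, then $t_{k-1}\in N$ is a supporter. ◁

Now let $X\to Y$ be an FD of $\Sigma$ over $Q$, and suppose that distinct $Q$-tuples $t,t'\in M$ agree on $X$. Say that $f$ *favours* $t$ if $f(x,t[x])=t$ for all $x\in X$. For such an $f$, an $f$-run from $t$ to $t'$ cannot arrive in $X$, so its route lies in $L(X)$. By the claim, $L(X)\neq\emptyset$. By tameness, $L(X)=\{w,w^2,\dots\}$ with $w$ departing in $X$.

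Among all runs along routes of $L(X)$ with both ends in $\{t,t'\}$, choose a shortest one, $\rho=t_0,\dots,t_n$, with steps $(x_i,y_i)$. By symmetry, assume $t_n=t$. Since $w$ departs in $X$, we may also take $t_0=t$. This run has three properties.

1. No $y_i$ lies in $X$. This follows from Lemma 5(a).
2. The tuple $t'$ does not occur in $\rho$. Otherwise, by Lemma 5(a), the prefix ending in $t'$ would be a shorter run along a power of $w$.
3. The pairs $(y_i,t_i[y_i])$ for $1\le i\le n$ are distinct. If those for $i<j$ coincided, then $t_0,\dots,t_{i-1},t_j,\dots,t_n$ would be a shorter run along a route of $L(X)$, obtained by deleting steps $i+1,\dots,j$.

By 1 and 3, some selector $f$ favours $t$ and makes $\rho$ an $f$-run. By the claim, an $f$-run leads from $t$ to $t'$, and its route is a power of $w$. An $f$-run is determined by its start and its route, so this run is a prefix of a repetition of $\rho$. This contradicts 2. ∎

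**Theorem 7.** *Let $\Sigma$ be a tame set of FDs and unary IDs. Then $\mathrm{RC}(\Sigma)\in\mathrm P$, a repair can be computed in polynomial time, and $\forall\text{-REP}(\Sigma)\in\mathrm{coNP}$.*

*Proof.* First check that $P\subseteq T$ is consistent. Let $T'$ consist of all $t\in T$ such that $P\cup\{t\}$ satisfies the FDs. Compute the largest subset $P^*$ of $T'$ that satisfies the IDs, by repeatedly deleting unsupported tuples. Every consistent set between $P$ and $T$ lies in $P^*$. So $P$ is a repair if $P^*=P$.

Otherwise, $P^*\setminus P$ contains a set $M$ as in Lemma 6. No FD is violated inside $M$, inside $P$, or between the two. Hence $P\cup M$ is consistent and $P$ is not a repair.

To find $M$, start from $P^*\setminus P$. Try removing one of its tuples and deleting unsupported tuples again, and keep the result if something outside $P$ remains. When no removal succeeds, the remaining set is minimal. Starting from $P=\emptyset$ and repeatedly adding such sets yields a repair. Finally, a repair that omits a given tuple can be guessed and checked in polynomial time. ∎

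Tame sets are also less succinct than AFs, however much time a translation may take. The proof combines the standard encoding of satisfiability in AFs [5] with an advice argument in the style of [10].

**Theorem 8.** *Let $\Sigma$ be a tame set of FDs and unary IDs. If $\mathrm{pref}(\mathcal F)$ is represented under $\Sigma$ by a database of size polynomial in $|A|$ for every AF $\mathcal F=(A,R)$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* We define an AF $\mathcal F_n$ of polynomial size. Its arguments are $\top$, $\bot$, the literals over $n$ variables, and $\gamma,\gamma^+,\gamma^-$ for every three-literal clause $\gamma$ over these variables. The attacks are as follows.

- Complementary literals attack each other, as do $\gamma^+$ and $\gamma^-$.
- Each $\gamma$ attacks $\top$, and is attacked by itself, by $\gamma^-$ and by its literals.
- The argument $\top$ attacks $\bot$, and $\bot$ attacks itself and all literals.

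For a 3-CNF $\psi$, the set $S_\psi=\{\gamma^+\mid\gamma\in\psi\}\cup\{\gamma^-\mid\gamma\notin\psi\}$ is admissible. An admissible proper superset must contain $\top$, and hence a consistent set of literals meeting every clause of $\psi$. Conversely, adding $\top$ and a satisfying assignment gives such a superset. So $S_\psi$ is preferred iff $\psi$ is unsatisfiable.

With a representation of $\mathrm{pref}(\mathcal F_n)$ as advice, unsatisfiability is therefore certified by a repair that yields $S_\psi$. Theorem 7 verifies the certificate. ∎

### 3.2 Graph DBs via Wild Dependencies

Fix a wild FD $X\to Y$ of $\Sigma$ over $Q$. The difficulty is that $\Sigma$ may contain arbitrary further dependencies, all of which an encoding must respect. We handle them together by building databases in which no value occurs twice in a column. Such databases satisfy every FD. We then identify a few values to create exactly the conflicts we want.

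**Lemma 9.** *At least one of the following holds.*

1. *Some closed round trip $c$ at $Q$ departs and arrives outside $X$.*
2. *There are a closed round trip $c$ (at some relation) and a route $g$ with different first steps, such that $cg$ is a route arriving at an attribute of $Q$ outside $X$.*

*Proof.* Call $(c,g)$ a *lasso for $z$* if $c$ is closed, $cg$ is a route arriving at $z$, and the first steps of $c$ and $g$ differ. We first show by induction on $k$ that a route $(x_1,y_1)\cdots(x_k,y_k)$ with $x_1=y_k$ yields a lasso for $y_k$. Note that $k\ge2$.

If $x_k\ne y_1$, then $(x_k,y_1)$ is a step. Take $c=(x_k,y_1)(x_2,y_2)\cdots(x_{k-1},y_{k-1})$ and $g=(x_k,y_k)$. The first steps differ because $y_k=x_1\ne y_1$.

If $x_k=y_1$, then $k\ge3$ and steps $2,\dots,k-1$ form a round trip. If it is closed, take it as $c$ and let $g=(x_k,y_k)$. The first steps differ because $x_k=y_1\neq x_2$. If it is not closed, apply the induction hypothesis to it and append $(x_k,y_k)$ to the resulting $g$.

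Now suppose that some member of $L(X)$ departs outside $X$. If it is closed, we have case 1. Otherwise the induction gives case 2.

Suppose instead that all members of $L(X)$ depart in $X$, and let $w$ be a shortest one. It is closed, so all its powers lie in $L(X)$. By wildness, some $w'\in L(X)$ is not a power of $w$. By Lemma 5(a), $w'$ is not a prefix of $www\cdots$. Write $w'=bg$, where $b$ is the longest common prefix of these two words, and let $c$ consist of the $|w|$ steps that follow $b$ in $www\cdots$. Then $c$ is closed, and its last step is the one that precedes $g$ in the route $ww'$. So $(c,g)$ satisfies case 2. ∎

Consider the graph on relation names with an edge from $Q_1$ to $Q_2$ for each ID from $Q_1$ into $Q_2$. Let $K$ be the strongly connected component of $Q$. The routes of Lemma 9 stay inside $K$, since they use only attributes that occur on round trips at $Q$.

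A *link* from a tuple $t$ to a tuple $t'$ with *value* $v$ is a step $(x,y)$ with $t[x]=v=t'[y]$. The next proof completes partial bijections to permutations, as in the construction of finite graph covers [18].

**Lemma 10 (Gadget).** *There are a database $C$ over $K$, tuples $h,u\in C$, a $Q$-tuple $s\in C$, and a link $(x^*,y^*)$ from $h$ to $u$ with value $\star$, that satisfy the following. Call a value* private *if it is not $\star$ and does not occur in $s[X]$.*

- **(C1)** *No value occurs twice in a column, and $C$ satisfies all IDs of $\Sigma$ within $K$.*
- **(C2)** *From every tuple of $C$, a path of links leads to $u$.*
- **(C3)** *From $u$, paths of links with private values lead to $h$ and to $s$.*
- **(C4)** *The values of $s$ are pairwise distinct and differ from $\star$, and $u$ contains a private value.*

*Proof.* Take $c=(x_1,y_1)\cdots(x_k,y_k)$ from Lemma 9. Replacing $c$ by $ccc$, assume $k\ge3$. Create tuples $t_0,\dots,t_{k-1}$, write $t_k=t_0$, and set
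$$t_{i-1}[x_i]=t_i[y_i]=v_i\qquad(1\le i\le k)$$
for distinct values $v_i$. No cell is assigned twice, since $c$ is a closed round trip.

In case 1 of Lemma 9, let $s=t_0$. In case 2, attach to $t_0$ a path of new tuples linked along $g$, and let $s$ be its last tuple. Each link of this path receives a new value, with one exception. If $g$ departs at $x_1$, its first link has value $v_1$. That link then ends in an attribute different from both $x_1$ and $y_1$.

Fill all remaining cells with distinct new values. No value occurs twice in a column. Put $h=t_1$, $u=t_2$, $(x^*,y^*)=(x_2,y_2)$ and $\star=v_2$. In both cases, the cells of $s[X]$ are among those filled last. So all links constructed above, except the one from $h$ to $u$, have private values. This gives (C3) and (C4).

Let $V$ be the set of values used so far. If a relation of $K$ has $m$ tuples, each of its columns misses exactly $|V|-m$ values. Add $|V|-m$ tuples so that every column lists $V$ exactly once. Let $C$ be the set of tuples now reachable from $u$ by links. Then (C1) holds.

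In the completed database, each step between relations of $K$ induces a bijection between their tuples. As $K$ is strongly connected, the step can be continued by IDs back to its first relation. The composite is a permutation, so one of its powers is the identity. Hence every link lies on a closed path of links, which gives (C2). ∎

We now place a copy of $C$ on every arc of a directed graph.

**Definition 11 (Graph database).** Let $G$ be a loop-free directed graph in which some disjoint pairs of arcs are declared *partners*. For $t\in C$ and an arc $e$, define the tuple $t^e$ by
$$t^e[x]=\begin{cases}\text{the head of }e&\text{if }(t,x)=(h,x^*),\\ \text{the tail of }e&\text{if }t[x]=\star\text{ and }(t,x)\ne(h,x^*),\\ (t[x],\{e,e'\})&\text{if }t[x]\text{ occurs in }s[X]\text{ and }e\text{ has a partner }e',\\ (t[x],e)&\text{otherwise.}\end{cases}$$
For every relation outside $K$ that is reachable from $K$, let $\Delta$ contain all tuples $(v,\dots,v)$, where $v$ ranges over the values of the tuples $t^e$. The *graph database* $T_G$ consists of $\Delta$ and all tuples $t^e$.

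The set $\Delta$ is consistent and supplies supporters for all IDs that leave $K$. Adding it to a consistent subset of $T_G$ preserves consistency.

**Example 12.** For boss ⊆ id and mail → id, the gadget consists of three employees whose bosses form a cycle. Each arc of $G$ becomes a chain of three employees leading from its tail to its head. The chains of two partners share one mail address.

Two arcs are *adjacent* if they share a node or are partners. Distances between arcs refer to this adjacency. Let $d=|C|$, a constant depending only on $\Sigma$. An arc $e$ is *active* in $P\subseteq T_G$ if $u^e\in P$.

**Lemma 13.** *Let $P\subseteq T_G$ be consistent.*

- **(a)** *The head of every active arc is the tail of an active arc.*
- **(b)** *Partners are not both active.*
- **(c)** *If $t^e\in P$, some active arc lies within distance $d$ of $e$.*
- **(d)** *Let $Z$ be a simple directed cycle containing no two partners, such that no active arc lies within distance $d+1$ of $Z$. Then $P\cup\Delta\cup\{t^e\mid t\in C,\ e\in Z\}$ is consistent. Its active arcs are those of $P$ and those of $Z$.*

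*Proof.* Let $(x,y)$ be a link from $t$ to $t'$ in $C$, and let $t^e\in P$. Then $P$ has a tuple with value $t^e[x]$ at $y$. Each value of $T_G$ determines the value of $C$ it came from. So, by (C1), this tuple is a copy $(t')^{f}$. If the link value is private, then $f=e$. In any case, $f$ equals $e$ or is adjacent to it.

Following a shortest path from (C2) now proves (c). By (C3), an active arc $e$ has $h^e,s^e\in P$. The link from $h$ to $u$ gives $u^f\in P$ with $u^f[y^*]=h^e[x^*]$, which is (a). For partners $e,e'$, the tuples $s^e$ and $s^{e'}$ agree on $X$ and differ on $Y\setminus X$, by (C4). This proves (b).

For (d), let $C^Z=\{t^e\mid t\in C,\ e\in Z\}$. For a cell of $C$ with value $\star$, its copies along $Z$ list every node of $Z$ exactly once. For any other cell, the copies are pairwise distinct, since $Z$ contains no two partners, and each depends only on the original value and the arc. So $C^Z$ inherits (C1), and $C^Z\cup\Delta$ is consistent.

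Copies on arcs that are neither equal nor adjacent share no value. By (c), no tuple of $P\setminus\Delta$ therefore shares a value with $C^Z$. Since FDs have non-empty left sides, the union is consistent. Finally, $u^e$ contains a value that occurs only in copies on $e$ and in $\Delta$, by (C4). So no further arc becomes active. ∎

### 3.3 Inconsistent Databases for AFs over a Wild Schema

Encoding admissibility is not enough to obtain preferred extensions. A consistent database could be maximal merely because a poor choice of auxiliary tuples blocks an acceptable argument. We avoid this by letting every argument carry its own admissible set as a certificate. The following notion provides the required interface.

A *system* consists of CNF formulas $\varphi_1,\dots,\varphi_m$ and a set of *clashes*. The formulas have non-empty clauses and pairwise disjoint, non-empty variable sets. A clash is a pair $\{p,q\}$ of variables from different formulas. A *solution* selects some of the formulas and a satisfying assignment for each, such that no clash has both variables true. We view solutions as partial assignments, ordered by inclusion.

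The next proof arranges clauses in a cycle, as do the hardness proofs in [3, 17]. It enforces agreement through paths with forbidden pairs [9].

**Lemma 14.** *Let $\Sigma$ be wild. From a system, one can compute in polynomial time a graph database $T_G$ and distinct tuples $t_p$, one for each variable, with the following property. The sets $\{p\mid t_p\in P\}$ for repairs $P$ of $T_G$ are exactly the sets of true variables of maximal solutions. Moreover, $\Delta$ is a repair iff no $\varphi_i$ is satisfiable.*

*Proof.* The graph $G$ is a disjoint union of *rings*, one for each formula. The ring of $\varphi_i$ is a cyclic sequence of *layers*, one for each variable and one for each clause. A layer consists of internally disjoint directed paths, called *tracks*, from its start node to the start node of the next layer. The layer of a variable $p$ has tracks $[p]$ and $[\neg p]$. The layer of a clause $\gamma$ has a track $[\gamma,\ell]$ for each literal $\ell\in\gamma$.

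The following pairs of tracks are *rivals*:

- $[p]$ and $[\neg p]$;
- $[\gamma,\ell]$ and $[\bar\ell]$, where $\bar\ell$ is the complement of $\ell$;
- $[p]$ and $[q]$, for every clash $\{p,q\}$.

For each pair of rivals, we reserve one arc on each of the two tracks and make these arcs partners. On every track, each reserved arc is immediately preceded and followed by $d+1$ unreserved arcs. On $[p]$, the arc reserved for $[\neg p]$ is the last reserved arc. Let $t_p=u^e$, where $e$ is the first arc of $[p]$.

Let $P\subseteq T_G$ be consistent. Call a track *taken* if all its arcs are active. By Lemma 13(a), activity propagates along a track and into some track of the next layer. So if a ring has an active arc, each of its layers has a taken track. By Lemma 13(b), rivals are not both taken.

Hence $P$ defines a solution $\mathrm{sol}(P)$. It selects the formulas whose rings have an active arc. It makes $p$ true iff $[p]$ is taken, which holds iff $t_p\in P$. For consistent $P\subseteq P'$ we have $\mathrm{sol}(P)\subseteq\mathrm{sol}(P')$.

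**Claim.** *If a solution $\theta$ extends $\mathrm{sol}(P)$ by one formula $\varphi_i$, then $\mathrm{sol}(P')=\theta$ for some consistent $P'$ with $P\subsetneq P'\subseteq T_G$.*

*Proof of Claim.* In every layer of the ring of $\varphi_i$, choose a track whose literal is true under $\theta$. These tracks form a simple cycle $Z$ containing no two partners. It remains to verify the distance condition of Lemma 13(d).

Suppose that an active arc $e$ lies within distance $d+1$ of some $f\in Z$. The ring of $\varphi_i$ has no active arc. So a shortest chain of adjacent arcs from $f$ to $e$ leaves this ring through the partners of a clash $\{p,q\}$, where $p$ belongs to $\varphi_i$. Because of the unreserved arcs around these partners, $f$ lies on $[p]$, and $e$ lies on $[q]$ before the arc reserved for $[\neg q]$.

The first fact shows that $p$ is true under $\theta$. By the second fact and Lemma 13(a), the arc reserved for $[\neg q]$ is active. So $[\neg q]$ is not taken, and hence $[q]$ is. Thus $q$ is true under $\mathrm{sol}(P)\subseteq\theta$, contradicting the clash. ◁

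A non-maximal solution can be extended by a single formula. By the claim, $\mathrm{sol}(P)$ is therefore maximal for every repair $P$.

Conversely, let $\theta$ be a maximal solution. Starting from $\Delta$, repeated use of the claim gives a consistent set with solution $\theta$. Every repair containing this set has a solution that includes $\theta$, and hence equals $\theta$.

Finally, if some formula is satisfiable, the claim shows that $\Delta$ is not a repair. If none is, no consistent set has an active arc. By Lemma 13(c), every consistent set then lies in $\Delta$. ∎

**Theorem 15.** *Every wild set of FDs and unary IDs simulates each semantics $\sigma\in\{\mathrm{conf},\mathrm{naive},\mathrm{adm},\mathrm{comp},\mathrm{grd},\mathrm{pref}\}$.*

*Proof.* Let $\mathcal F=(A,R)$, and first let $\sigma=\mathrm{pref}$. For every $a\in A$, take variables $p_{a,b}$ with $b\in A$, and the formula
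$$\varphi_a=p_{a,a}\wedge\bigwedge_{(b',b)\in R}\Big((\neg p_{a,b}\vee\neg p_{a,b'})\wedge\big(\neg p_{a,b}\vee\bigvee_{(b'',b')\in R}p_{a,b''}\big)\Big).$$
Its models describe the admissible sets containing $a$. The clashes are the pairs $\{p_{a,b},p_{a',b'}\}$ with $a\ne a'$ and $(b,b')\in R$.

A solution is thus a set $S\subseteq A$ with an admissible set $W_a\ni a$ for each $a\in S$, such that $W=\bigcup_{a\in S}W_a$ is conflict-free. Then $W$ is admissible and contains $S$.

Suppose that the solution is maximal, and let $W'\supseteq W$ be admissible. Any $a\in W'\setminus S$ could be added to the solution with $W_a=W'$. Hence $W'=S$ for every such $W'$, so $S$ is preferred.

Conversely, let $S$ be preferred. Setting $W_a=S$ for all $a\in S$ gives a solution. It is maximal, since a larger solution would have an admissible union properly containing $S$. Lemma 14 with $t_a=t_{p_{a,a}}$ now gives the simulation.

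For the other five semantics, $\sigma(\mathcal F)$ is non-empty and membership in it is decidable in polynomial time. The Cook–Levin construction yields a satisfiable CNF whose models, restricted to variables $p_a$ with $a\in A$, describe exactly $\sigma(\mathcal F)$. The maximal solutions of the system consisting of this one formula are its models. Apply Lemma 14 with $t_a=t_{p_a}$. ∎

For the preferred semantics, the number of rival pairs, and hence of tuples, is $O(|A|^2(|R|+1))$. Databases with FDs and IDs also translate into AFs under this semantics [16, 17]. So every single wild set is intertranslatable with Dung's preferred semantics.

**Corollary 16 (Dichotomy).** *Let $\Sigma$ be a finite set of FDs and unary IDs. If $\Sigma$ is tame, then $\mathrm{RC}(\Sigma)\in\mathrm P$ and $\forall\text{-REP}(\Sigma)\in\mathrm{coNP}$. If $\Sigma$ is wild, then $\mathrm{RC}(\Sigma)$ is coNP-complete and $\forall\text{-REP}(\Sigma)$ is $\Pi_2^p$-complete.*

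*Proof.* The tame case is Theorem 7. In the wild case, the last statement of Lemma 14 reduces unsatisfiability to $\mathrm{RC}(\Sigma)$. Theorem 15 reduces skeptical acceptance under the preferred semantics to $\forall\text{-REP}(\Sigma)$. ∎

## 4 Wider Inclusion Dependencies & the Limits of the Dichotomy

The hardness proof above needs long cycles of tuples. We show that with IDs of width two, a Turing machine can control which cycle lengths occur in consistent databases. The machine can then switch hardness on and off.

A *marked machine* $\mathcal M$ is a deterministic Turing machine with a one-way infinite tape and a distinguished set of *marked* states. It starts on the blank tape and runs forever. A number $n\geq1$ is *good* if the state after $n-1$ steps is marked.

### 4.1 Controlling Cycle Lengths

A *program* is a finite set of universally quantified Horn rules $\alpha_1\wedge\dots\wedge\alpha_m\to\alpha_0$ with $m\geq0$. Terms are variables or the constant $0$. Atoms use equality, a predicate $\mathrm{Succ}$, or auxiliary predicates. Over $\mathbb Z_n$, the atom $\mathrm{Succ}(x,x')$ means $x'=x+1$. A program *admits* $n$ if the auxiliary predicates can be interpreted over $\mathbb Z_n$ so that all rules hold.

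**Lemma 17.** *From $\mathcal M$, one can compute a program that admits a number $n\ge2$ iff $n$ is a good power of two.*

*Proof.* We start with rules whose heads are auxiliary:
$$\begin{aligned}&\mathrm{Add}(x,0,x),\qquad \mathrm{Add}(x,y,z)\wedge\mathrm{Succ}(y,y')\wedge\mathrm{Succ}(z,z')\to\mathrm{Add}(x,y',z'),\\&\mathrm{Mul}(x,0,0),\qquad \mathrm{Mul}(x,y,z)\wedge\mathrm{Succ}(y,y')\wedge\mathrm{Add}(z,x,z')\to\mathrm{Mul}(x,y',z'),\\&\mathrm{Succ}(x,x')\wedge\mathrm{Mul}(x',z,y)\to\mathrm{Next}(y,x,x').\end{aligned}$$
In their least model, Add and Mul are addition and multiplication modulo $n$.

Next, add the usual Datalog rules for the $n\times n$ computation table of $\mathcal M$ (see [4]). They carry $y$ as an extra argument and use $\mathrm{Next}(y,\cdot,\cdot)$ as the successor on times and positions. The first element is $0$, the other elements are those with a Next-predecessor, and the last is recognized by $\mathrm{Succ}(x,0)$. The rules write the initial row and derive each later entry from the at most three entries above it. They derive $\mathrm{Bad}(y)$ if the last row contains an unmarked state. Thus, whenever $\mathrm{Next}(y,\cdot,\cdot)$ is the path $0,1,\dots,n-1$, the least model contains $\mathrm{Bad}(y)$ iff $n$ is not good.

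Finally, add
$$\mathrm{Add}(x,x,z)\wedge\mathrm{Succ}(z,z')\wedge\mathrm{Mul}(y,z',0)\to y=0,\tag{1}$$
$$\mathrm{Add}(y,y,0)\wedge\mathrm{Bad}(y)\to y=0.\tag{2}$$
Since rule bodies are positive, the program admits $n$ iff the least model of the other rules satisfies (1) and (2).

Rule (1) says that $(2x+1)y=0$ implies $y=0$. This holds iff $n$ is a power of two. For such $n\geq 2$, only $y=n/2$ can violate (2). Moreover, $n/2$ is a multiple of $x'$ in $\mathbb Z_n$ iff $x'\ne0$. So $\mathrm{Next}(n/2,\cdot,\cdot)$ is the path $0,\dots,n-1$, and (2) holds iff $n$ is good. ∎

We turn this program into dependencies by representing the truth of an atom as the equality of two columns. For now, IDs may have any width and may repeat attributes on the left. We qualify attributes by their relation name, and a bare relation name stands for all its attributes in order.

**Definition 18 (Machine dependencies).** Let $x_1,\dots,x_k$ be the variables of the program, let $x_0$ stand for the constant $0$, and put $X=x_0,\dots,x_k$. The set $\Gamma_{\mathcal M}$ is defined over the following relations. The first key listed for a relation is its *primary key*.

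- $\mathrm{Cyc}(i,\mathit{next})$ has the keys $i$ and $\mathit{next}$, and the ID $\mathrm{Cyc}[\mathit{next}]\subseteq\mathrm{Cyc}[i]$.
- $\mathrm{Val}$ has attributes $x_j,x_j^+$ for $0\le j\le k$, and $z_\alpha$ for each auxiliary atom $\alpha$ of the program. Its key is $X$. We require $\mathrm{Cyc}[i,\dots,i]\subseteq\mathrm{Val}[X]$ and, for every $j$,
$$\mathrm{Val}[x_j,x_j^+]\subseteq\mathrm{Cyc},\qquad\mathrm{Val}[x_0,\dots,x_{j-1},x_j^+,x_{j+1},\dots,x_k]\subseteq\mathrm{Val}[X].$$
- Each auxiliary predicate $B$ of arity $r$ gives a relation $B$ with $r+2$ attributes, the first $r+1$ forming a key. For each atom $\alpha=B(x_{j_1},\dots,x_{j_r})$ of the program, we require $\mathrm{Val}[x_0,x_{j_1},\dots,x_{j_r},z_\alpha]\subseteq B$.
- Assign to each atom $\alpha$ a pair $(l_\alpha,r_\alpha)$ of attributes of Val. It is $(x_j,x_{j'})$ for $x_j=x_{j'}$, it is $(x_j^+,x_{j'})$ for $\mathrm{Succ}(x_j,x_{j'})$, and it is $(z_\alpha,x_0)$ for auxiliary $\alpha$. Each rule $\alpha_1\wedge\dots\wedge\alpha_m\to\alpha_0$ gives its own relation $H$ with $k+m+2$ attributes, all but the last forming a key. We require
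$$\mathrm{Val}[X,l_{\alpha_1},\dots,l_{\alpha_m},l_{\alpha_0}]\subseteq H,\qquad\mathrm{Val}[X,r_{\alpha_1},\dots,r_{\alpha_m},r_{\alpha_0}]\subseteq H.$$
- $\mathrm{Sat}(i,\mathit{next},\mathit{var},\mathit{bit})$ has the key $i$, the FD $\mathit{var}\to\mathit{bit}$, and the IDs $\mathrm{Sat}[\mathit{next}]\subseteq\mathrm{Sat}[i]$ and $\mathrm{Sat}[i,\mathit{next}]\subseteq\mathrm{Cyc}$.

In a consistent database, Cyc is the graph of a permutation, and so is a disjoint union of cycles.

**Lemma 19.** *In a database consistent with $\Gamma_{\mathcal M}$, the length of every cycle of* Cyc *is admitted. Conversely, for admitted $n$, one can compute in time polynomial in $n$ a consistent database $P_n$ in which* Cyc *is the cycle $\mathbb Z_n$ and* Sat *is empty.*

*Proof.* Identify a cycle of length $n$ with $\mathbb Z_n$. The IDs into Val provide a Val-tuple for every value of $X$ in $\mathbb Z_n^{k+1}$. Interpret $B(\bar a)$ as true iff the relation $B$ contains $(0,\bar a,0)$.

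Consider such a Val-tuple $t$ with $t[x_0]=0$, viewed as an assignment. An atom $\alpha$ is true under it iff $t[l_\alpha]=t[r_\alpha]$. For auxiliary atoms this follows from the key of $B$. If the body of a rule is true, the two $H$-tuples required by $t$ agree on their key. So they agree on the last attribute, and the head is true. Hence $n$ is admitted.

Conversely, compute the least model from the proof of Lemma 17, and let Cyc be the cycle $\mathbb Z_n$. For each $(a_0,\dots,a_k)\in\mathbb Z_n^{k+1}$, create a Val-tuple with $x_j=a_j$ and $x_j^+=a_j+1$. Set $z_\alpha=a_0$ if $\alpha$ is true under $x_j\mapsto a_j-a_0$. Otherwise, set $z_\alpha$ to a fixed value outside $\mathbb Z_n$. Fill the relations $B$ and $H$ with exactly the required tuples.

The last value of a $B$-tuple is a function of its other values, so the key of $B$ holds. Two distinct $H$-tuples with the same key would stem from the same Val-tuple. They would witness a true body and a false head, which is impossible. The remaining dependencies hold by construction. ∎

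### 4.2 Intermediate Complexity and Undecidability

**Lemma 20.** *From $\mathcal M$, one can compute a set $\Sigma_{\mathcal M}$ of FDs and IDs of width two such that:*

- **(a)** *if only finitely many numbers are good, then $\mathrm{RC}(\Sigma_{\mathcal M})\in\mathrm P$;*
- **(b)** *if all but finitely many numbers are good, then $\mathrm{RC}(\Sigma_{\mathcal M})$ is coNP-complete.*

*Proof.* We first prove both statements for $\Gamma_{\mathcal M}$.

(a) By Lemmas 17 and 19, cycle lengths in consistent databases are bounded by a constant. We claim that each tuple $t$ of a consistent database $P'$ lies in a subset of bounded size that satisfies the IDs. For a $B$- or $H$-tuple, take $\{t\}$. Otherwise, let $O$ be the union of the at most $k+1$ cycles through the primary-key values of $t$. Take all Cyc-, Val- and Sat-tuples of $P'$ whose primary-key values lie in $O$, together with the $B$- and $H$-tuples they require.

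If $P\subsetneq P'$ are both consistent, adding this subset for some $t\in P'\setminus P$ to $P$ preserves consistency. So maximality can be tested by trying all additions of bounded size.

(b) Given a CNF $\varphi$, choose a good power of two $n\geq2$ that is at least its number of clauses and linear in that number. Repeat clauses to obtain $\gamma_0,\dots,\gamma_{n-1}$. Let $T$ consist of $P_n$ and all tuples $\mathrm{Sat}(j,j+1\bmod n,p,b)$ such that setting $p$ to $b$ satisfies $\gamma_j$. A consistent set strictly between $P_n$ and $T$, or equal to $T\neq P_n$, must choose one Sat-tuple for every $j$, with agreeing truth values. Every such choice is consistent. So $P_n$ is a repair of $T$ iff $\varphi$ is unsatisfiable.

It remains to reduce the width. Keep all FDs, and give each relation a new attribute $\mathit{id}$ that is a key and is determined by the primary key. For each ID $Q[y_1,\dots,y_r]\subseteq Q'[z_1,\dots,z_r]$, give $Q$ a new attribute $\mathit{ptr}$, and replace the ID by
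$$Q[\mathit{ptr},y_j]\subseteq Q'[\mathit{id},z_j]\qquad(1\le j\le r).$$
These IDs have width two and repeat no attribute. Call the resulting set $\Sigma_{\mathcal M}$.

In a database consistent with $\Sigma_{\mathcal M}$, each pointer names a unique tuple, which is a supporter for the original ID. So dropping the new columns gives a database consistent with $\Gamma_{\mathcal M}$, and it merges no tuples. The right side of each original ID contains a primary key, so the named tuple is the only supporter. A subset therefore satisfies the new IDs iff its projection satisfies the old ones. The bounded subsets in (a) carry over.

For (b), extend each tuple of $T$ as follows. Its $\mathit{id}$ is its primary-key value, regarded as a single value, and each pointer is the primary-key value that the corresponding ID requires. A subset of $T$ satisfies $\Gamma_{\mathcal M}$ iff its extension satisfies $\Sigma_{\mathcal M}$. So the reduction carries over. ∎

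The final step is a form of Ladner's delayed diagonalization [13].

**Theorem 21.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *There is a finite set $\Sigma$ of FDs and IDs of width two such that $\mathrm{RC}(\Sigma)$ is neither in P nor coNP-complete.*
2. *It is undecidable whether a given finite set $\Sigma$ of FDs and IDs of width two has $\mathrm{RC}(\Sigma)\in\mathrm P$.*

*Proof.* For 1, fix effective enumerations of the polynomially clocked deciders and of the polynomially clocked functions. By the recursion theorem, there is a marked machine $\mathcal M$ that first computes its own description, including the marking, and from it $\Sigma_{\mathcal M}$. It then runs the following stages for $j=0,1,\dots$, deciding all instances by brute force.

- In stage $2j$, using only marked states, it searches for an input on which the $j$-th decider disagrees with $\mathrm{RC}(\Sigma_{\mathcal M})$.
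- In stage $2j+1$, using only unmarked states, it searches for a formula on which the $j$-th function fails to reduce unsatisfiability to $\mathrm{RC}(\Sigma_{\mathcal M})$.

If stage $2j$ runs forever, then $\mathrm{RC}(\Sigma_{\mathcal M})$ is in P, and it is coNP-complete by Lemma 20(b). If stage $2j+1$ runs forever, then $\mathrm{RC}(\Sigma_{\mathcal M})$ is coNP-hard, and it is in P by Lemma 20(a). Both cases contradict P ≠ NP. So every stage ends, and $\Sigma_{\mathcal M}$ is as required.

For 2, given a Turing machine, let $\mathcal M$ simulate it on the empty input in unmarked states. If the simulation halts, $\mathcal M$ stays in a marked state forever. By Lemma 20 and P ≠ NP, we have $\mathrm{RC}(\Sigma_{\mathcal M})\in\mathrm P$ iff the given machine does not halt. ∎

## 5 Discussion, Conclusion, and Future Work

For FDs and unary IDs, one condition on round trips governs both the complexity of repair checking and the ability to express argumentation. Either FD violations never arise inside a minimal self-supporting addition to a database, or the constraints simulate the preferred semantics of every AF. The expressive power identified in [15] is therefore already present in every wild schema, including a three-column employee table. If P ≠ NP, the complexity dichotomy fails at width two. It then also fails for every constraint language containing FDs and IDs, such as tuple- and equality-generating dependencies.

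**Complete and Grounded Semantics.** It is asked in [15] whether some class of integrity constraints expresses these two semantics. With auxiliary tuples, Theorem 15 shows that every wild set does. The theorem does not address translations that use exactly one tuple per argument.

**Outlook and Future Research Directions.** For tame sets, we place cautious reasoning in coNP but do not determine when it is tractable. We also leave open FDs with empty left sides, and repairs that may insert tuples. Finally, the covering repairs of [15] capture the stable, semi-stable and stage semantics by maximizing sets of attribute values. Classifying fixed schemas under these repairs would extend the present dichotomy to the range-based semantics.
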